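# Nonparametric Discrete Choice Models with Multidimensional Heterogeneity Correlated with the Attributes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a discrete choice model with $J$ alternatives in which a $d$-dimensional unobserved taste vector enters unknown utility functions nonadditively. The distribution of tastes may depend on the attributes in an unknown way. The additive shocks are independent of tastes and covariates, and their joint distribution is unknown and unrestricted. We assume exogenous special regressors with large support, smooth utilities whose marginal utilities separate consumer types and satisfy a rank condition, and a smooth, positive taste density on a fixed convex set, with tail conditions if that set is unbounded. Among such models with $J\ge 2d+2$, the utility functions, both distributions and $d$ are identified, up to location and a relabeling of types. If the set of types has a corner, as a box does, $J\ge d+2$ is enough. Neither bound can be lowered. The result uses no instruments, no repeated choices, and no attribute value at which heterogeneity vanishes.

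JEL Classification Code: C14; C25; C35.

Keywords: Correlated Random Effects; Heterogeneity; Discrete Choice; Deconvolution

## 1. INTRODUCTION

The random utility model of McFadden (1974) has been generalized by freeing its functions and distributions from parametric forms (Matzkin 1993) and by letting tastes differ across consumers. Briesch, Chintagunta and Matzkin (2010), henceforth BCM, did both. Their Theorem 1 identifies nonparametric utilities containing a nonadditive taste variable, together with the distributions of that variable and of the additive shocks.

In their theorem the taste variable is a scalar, enters monotonically, and is independent of the attributes. The shock differences have nonvanishing characteristic functions. There is also a known attribute value, which we call an *anchor*, at which all consumers have the same systematic utilities, so that the shocks can be observed in isolation. BCM left multidimensional tastes, and dependence between unobservables and covariates, for future work.

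One stream of related literature keeps utility linear in random coefficients. It includes Ichimura and Thompson (1998), Gautier and Kitamura (2013), and Fox, Kim, Ryan and Bajari (2012). Allen and Rehbeck (2020) need neither large support nor a known shock distribution. They differentiate an already identified average structural function at zero attributes, which is an anchor.

A second stream allows nonlinear utility. Berry and Haile (2009) identify the joint distribution of utilities at each attribute value and treat endogeneity with instruments. Fox and Gandhi (2016) identify a distribution over finitely many utility functions. Chernozhukov, Fernández-Val and Newey (2019) identify weighted averages of marginal utilities and treat endogeneity with control functions or panels.

A third stream, closest to ours in method, studies continuous panel outcomes with effects that are correlated with the regressors. Evdokimov (2010) allows a nonadditive effect that is scalar and monotone, while restricting the dependence among the errors. Botosaru and Powell (2026), following Arellano and Bonhomme (2012), allow vector effects and leave the dependence among the errors free. Their model is linear, so a known transformation removes the effects. Without regressors, Gassiat, Le Corff and Lehéricy (2022) separate a signal from unknown noise that has two independent blocks.

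This paper removes five of BCM's requirements at once: scalar tastes, independence between tastes and the attributes that interact with them, the anchor, monotonicity of utility in tastes, and the condition on characteristic functions. We keep their exogenous special regressors and independent shocks. We add smoothness, a common support for tastes, tail conditions, and a single crossing condition on marginal utilities.

Under these conditions we find the exact number of alternatives that guarantees identification. It is $2d+2$ in general, and $d+2$ when the set of types has a corner or a much weakened anchor exists. To our knowledge, no earlier result identifies nonlinear utility functions, multidimensional correlated tastes and an unrestricted shock distribution together.

Two ingredients of the proof come from elsewhere. We cancel the shocks with the cross relation used in blind channel identification (Xu, Liu, Tong and Kailath 1995). We isolate individual types with a Gaussian-windowed Fourier transform (see Martinez 2002), in the spirit of the analysis of visible singularities in tomography (Quinto 1993).

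Section 2 sets out the model, and Section 3 gives the identification theorem. Section 4 shows that its bounds are sharp and examines the role of smoothness. Section 5 concludes. All proofs are in the Appendix.

## 2. THE MODEL

A consumer selects the best of $J$ alternatives. Put $n=J-1$. Alternative $j$ has attributes $x_j\in\mathbb R^K$ and a special regressor $r_j\in\mathbb R_+$ in the sense of Lewbel (2000).

Throughout, we condition on the consumer's observed characteristics and on $x_J$. Every function and distribution below may depend on them. The utility of alternative $j$ is
$$v_j(x_j,\omega)-r_j+\varepsilon_j ,$$
where the unobserved *type* $\omega$ lies in a set $Y\subset\mathbb R^d$, $d\ge1$. Only utility differences matter, so we set $v_J=0$.

We call $x=(x_1,\dots,x_n)\in\mathbb R^q$, with $q=nK$, a *menu*, and write $v(x,\omega)=(v_j(x_j,\omega))_{j\le n}$. The marginal utilities are
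$$m_j(x_j,\omega)=\nabla_{x_j}v_j(x_j,\omega),\qquad m=(m_1,\dots,m_n)\in\mathbb R^q .$$
Let $F$ be the distribution of $\eta=(\varepsilon_j-\varepsilon_J)_{j\le n}$, and let $g(\omega\mid x)$ be the conditional density of the type. A *structure* is a list $S=(Y,v,F,g)$. All of its elements, including $d$, are unknown.

Under the independence conditions below, ties have probability zero for almost every $r$, and alternative $J$ is chosen with probability
$$p(J\mid x,r)=\int_Y F\big((r_j-r_J)_{j\le n}-v(x,\omega)\big)\,g(\omega\mid x)\,d\omega .\tag{1}$$
A change of menu moves this probability in two ways. It changes each consumer's utilities through $v$, and it changes the population facing the menu through $g$. The problem is to separate the two without knowing $F$.

## 3. NONPARAMETRIC IDENTIFICATION

Choices are unaffected if types are renamed or a constant is moved from $\eta$ to $v$. We seek identification up to these two operations.

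**DEFINITION:** *Structures $S$ and $S'$ are equivalent if $d=d'$ and there are a diffeomorphism $\sigma:Y\to Y'$ and a vector $c\in\mathbb R^n$ such that $v'(x,\sigma(\omega))=v(x,\omega)+c$, $F'$ is the distribution of $\eta-c$, and $\sigma$ carries $g(\cdot\mid x)$ to $g'(\cdot\mid x)$ for every $x$. The model is identified in a set of structures if any two members that generate the same choice probabilities almost surely are equivalent.*

"Smooth" means $C^\infty$. On a closed set it means locally the restriction of a $C^\infty$ function. A *corner* of $Y$ is a point near which $Y$ coincides, after an affine change of coordinates, with $\mathbb R^d_+$ near the origin.

**ASSUMPTION 1:** *The vector $(x,r)$ has a positive density on $X\times\mathbb R_+^J$, where $X=\prod_{j\le n}X_j$ and each $X_j$ is compact and convex with nonempty interior.*

**ASSUMPTION 2:** *The vector $\varepsilon$ is independent of $(x,r,\omega)$, and $\omega$ is independent of $r$ given $x$.*

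**ASSUMPTION 3:** *The set $Y$ is closed and convex with nonempty interior. Each $v_j$ is smooth on $X_j\times Y$, and $g$ is smooth and strictly positive on $X\times Y$.*

**ASSUMPTION 4:** *For each $x\in X$, the map $m(x,\cdot)$ is one-to-one on $Y$.*

**ASSUMPTION 5:** *For each $(x,\omega)\in X\times Y$ and each $A\subset\{1,\dots,n\}$ with at most $d$ elements, one can select one coordinate of $m_j$ for each $j\in A$ so that their gradients in $\omega$ are linearly independent at $(x,\omega)$.*

**ASSUMPTION 6:** *With $\|\cdot\|_N$ denoting the $C^N(X)$ norm:*

*(a) $\inf_{x\in X}|m(x,\omega)|\to\infty$ as $|\omega|\to\infty$ in $Y$;*

*(b) $\int_Y\|g(\omega\mid\cdot)\|_N\,(1+\|v(\cdot,\omega)\|_N)^N\,d\omega<\infty$ for every $N$;*

*(c) for each $x$ there is $\delta>0$ with $\int_Y e^{\delta|v(x,\omega)|}g(\omega\mid x)\,d\omega<\infty$.*

**ASSUMPTION 7:** *Either $Y$ has a corner, or the $n\times d$ matrix $D_\omega v$ is zero at some interior point of $X\times Y$.*

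As an example, let $d=1$, let $Y$ be a compact interval, and let $v$ and $g>0$ be smooth. Assumptions 3–7 then hold if each alternative $j\le n$ has an attribute whose marginal utility has a nowhere vanishing derivative in $\omega$. This is the Spence–Mirrlees condition.

For any $d\le n$, a second example has $K=1$, $Y=[0,1]^d$, any smooth $g>0$, and
$$v_j(x_j,\omega)=h_j(x_j,\ell_j\cdot\omega)+c_j(\omega).$$
Here $h_j$ is smooth with a nonvanishing cross derivative, any $d$ of the vectors $\ell_j$ are linearly independent, and $c_j$ is any smooth function. None of these objects need be known. The assumptions survive all sufficiently $C^2$-small smooth perturbations of the $v_j$, so they do not impose an index form.

Assumption 1 keeps BCM's large support for $r$, while the sets $X_j$ may be arbitrarily small. Assumptions 2 and 3 let consumers sort across menus in any smooth way that leaves every type present at every menu. No assumption restricts $F$, which may have atoms, dependent coordinates, no moments, or a characteristic function that vanishes on open sets.

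Assumptions 4 and 5 are a multidimensional single crossing condition. They require types to differ in how they value attributes, since heterogeneity that only shifts intercepts can be confounded with $\varepsilon$. Utility levels need not be monotone or invertible in $\omega$. Assumption 6 is automatic when $Y$ is bounded.

Assumption 7 is used only in part (a) of the theorem. When $d=1$, its first option says that $Y\neq\mathbb R$. Its second option is what remains of the anchor. BCM's Assumption 4 makes $v(\bar x,\cdot)$ constant over all types at a known menu $\bar x$. Here it need only be flat to first order, at one unknown type and one unknown interior menu.

**THEOREM 1:** *The model is identified in each of the following sets:*

*(a) the structures that satisfy Assumptions 1–7 and $J\ge d+2$;*

*(b) the structures that satisfy Assumptions 1–6 and $J\ge 2d+2$.*

In particular, the data determine how the consumers observed at one menu would choose at any other menu in $X$. The usual normalizations give point identification. Fixing a quantile of each $\eta_j$ forces $c=0$. Requiring $d$ specified utility values to equal the coordinates of $\omega$, as BCM's Assumption 6 does for $d=1$, then forces $\sigma$ to be the identity.

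The idea of the proof is as follows. When $n>d$, some combination $\xi\cdot v$ of the utilities is stationary at a given type. Unlike the transformation of Botosaru and Powell, this combination is unknown and removes heterogeneity only locally and to first order. It still leaves a slowly decaying term in the characteristic function of $v$ along the direction $\xi$.

As the menu varies, that term oscillates at a frequency determined by the type's marginal utilities. The density $g$ affects only its amplitude, and this separates preferences from sorting. The unknown $F$ cancels when two menus are compared. The comparison is informative provided that a rival structure also leaves a slowly decaying term in the same direction. Assumption 7 ensures this in part (a), and the additional alternatives ensure it in part (b).

## 4. THE ROLE OF THE ASSUMPTIONS

Neither bound in Theorem 1 can be lowered, for any $d$.

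**THEOREM 2:** *(a) Let $2\le J\le d+1$. Suppose that $S$ satisfies Assumptions 1–6 and that, for some interior type $\omega_0$, $D_\omega v(x,\omega_0)$ has rank $n$ at every $x\in X$. Then a structure that is not equivalent to $S$, has the same $Y$ and $F$, and satisfies Assumptions 1–6 generates the same choice probabilities. For suitable $X$, such an $S$ exists with $Y=[0,1]^d$, so that Assumption 7 also holds.*

*(b) Let $d+2\le J\le 2d+1$. For suitable $X$, there are two structures with $Y=\mathbb R^d$ that satisfy Assumptions 1–6, generate the same choice probabilities, and are not equivalent.*

With scalar tastes, therefore, three alternatives suffice if the set of types has an endpoint, and four can be necessary if it does not.

Theorem 1 does not contain BCM's theorem, which covers binary choice and functions that are merely continuous. Theorem 2(a) shows that Theorem 1 cannot be extended to binary choice. Smoothness, however, is unnecessary if one keeps conditions like BCM's and drops only the independence between $\omega$ and $x$. The next result records this. Its proof adapts the quantile arguments of Matzkin (2003) and Evdokimov (2010). We write $G(\omega\mid x)$ for the conditional distribution function of the type.

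**THEOREM 3:** *Let $J\ge3$, let $Y$ be a given nondegenerate interval, and let Assumptions 1 and 2 hold. Then $(v,F,G)$ is uniquely determined among the triples such that:*

*(i) $v$ is continuous, $v(\bar x,\cdot)=0$ and $v_1(\hat x_1,\omega)=\omega$, for given $\bar x\in X$ and $\hat x_1\in X_1$;*

*(ii) for each $j\le n$ and $x_j\ne\bar x_j$, $v_j(x_j,\cdot)$ is strictly monotone in a given direction;*

*(iii) the characteristic function of each $\eta_j$ has no zeros;*

*(iv) $G$ is continuous in $(\omega,x)$ and strictly increasing in $\omega$ on $Y$.*

## 5. CONCLUSIONS

In a smooth discrete choice model with special regressors, single crossing and a common support for tastes, additional alternatives can take the place of exogenous attributes and of an anchor. Under Assumptions 1–6, the number of alternatives that guarantees identification is $2d+2$. Under Assumption 7 as well, it is $d+2$.

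Our counterexamples use dependence between tastes and attributes, so they do not determine the bounds under independence. We have not allowed the special regressors to be endogenous or the shocks to depend on the menu. We also leave estimation open. It may be difficult, because the argument relies on high frequencies.

## APPENDIX A: Theorem Proofs

Primes mark the objects of a second structure, and $\top$ denotes transposition.

### PROOF OF THEOREM 1:

Let $\hat F$ be the characteristic function of $\eta$, and define
$$\phi(x,t)=\int_Y e^{it\cdot v(x,\omega)}g(\omega\mid x)\,d\omega .$$
By Assumption 6, $\phi$ is continuous in $x$ and real analytic in $t\in\mathbb R^n$. We first prove three lemmas.

**LEMMA 1:** *If $S$ and $S'$ satisfy Assumptions 1–6 and generate the same choice probabilities, then for all $x,y\in X$ and $t\in\mathbb R^n$,*
$$\hat F(t)\phi(x,t)=\hat F'(t)\phi'(x,t),\tag{A.1}$$
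$$\phi(x,t)\phi'(y,t)=\phi'(x,t)\phi(y,t).\tag{A.2}$$

*Proof.* The differences $r_j-r_J$ range over $\mathbb R^n$. By (1), the distribution of $v(x,\omega)+\eta$ given $x$ is therefore the same in both structures for almost every $x$. This gives (A.1), which extends to all $x$ by continuity. Near $t=0$, neither $\hat F$ nor $\hat F'$ vanishes, so (A.2) holds there. Analyticity extends it to all $t$. ∎

From now on, $\xi$ denotes a vector in $\mathbb R^n$ **with no zero coordinate**. The $q\times d$ matrix of mixed derivatives of $\xi\cdot v$ has blocks $\xi_jD_\omega m_j$. Since $n\ge d$, Assumption 5 gives
$$\operatorname{rank}\ \partial_x\partial_\omega(\xi\cdot v)=d\quad\text{on }X\times Y.\tag{A.3}$$

For $x\in\operatorname{int}X$, say that $\xi$ *detects* $(x,\omega)$ in either of two cases:

- $\omega\in\operatorname{int}Y$ and $\xi^\top D_\omega v(x,\omega)=0$;
- $\omega$ is a corner, and the derivative of $\xi\cdot v(x,\cdot)$ at $\omega$ along each of its $d$ edges is nonzero.

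For each $x\in\operatorname{int}X$, fix a smooth function $\chi_x$ that has compact support in $\operatorname{int}X$ and equals one near $x$. For $\mu=(\mu_1,\dots,\mu_n)\in\mathbb R^q$, put $\pi=(\xi_1\mu_1,\dots,\xi_n\mu_n)$ and
$$T(x,\mu)=\int\chi_x(z)\,e^{-i\lambda \pi\cdot(z-x)-\lambda|z-x|^2/2}\,\phi(z,\lambda\xi)\,dz .$$
For fixed $\xi$, this is a bounded function of $\lambda\ge1$. Call such a function *negligible* if it is $O(\lambda^{-N})$ for every $N$.

We use the following form of the stationary phase theorem (Hörmander 1990, Theorem 7.7.5). Let $f$ be smooth and complex valued near $w_0\in\mathbb R^k$, with $\operatorname{Im}f\ge0$, $\operatorname{Im}f(w_0)=0$, $\nabla f(w_0)=0$, and a nonsingular Hessian at $w_0$. For smooth $a$ supported close enough to $w_0$,
$$\int a\,e^{i\lambda f}\,dw=\lambda^{-k/2}e^{i\lambda f(w_0)}\,[C_f\,a(w_0)+O(\lambda^{-1})],\tag{A.4}$$
where $C_f\neq0$ depends only on that Hessian.

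**LEMMA 2:** *Let $S$ satisfy Assumptions 3–6 with $n\ge d$, and let $x\in\operatorname{int}X$.*

*(a) $T(x,\mu)$ is negligible if $\mu\notin m(x,Y)$. It is also negligible if $\mu=m(x,\omega_0)$, where $\omega_0$ is interior and $\xi$ does not detect $(x,\omega_0)$.*

*(b) If $\xi$ detects $(x,\omega_0)$ and $\mu=m(x,\omega_0)$, then*
$$T(x,\mu)=\lambda^{-\kappa}e^{i\lambda\xi\cdot v(x,\omega_0)}\,[C\,g(\omega_0\mid x)+O(\lambda^{-1})],$$
*where $\kappa>0$ and $C\ne0$ depend only on $(Y,v,\xi,x,\omega_0)$.*

*Proof.* Write $T=\int_Y\int a\,e^{i\lambda\Psi}\,dz\,d\omega$, where
$$a=\chi_x(z)g(\omega\mid z),\qquad \Psi=\xi\cdot v(z,\omega)-\pi\cdot(z-x)+\tfrac i2|z-x|^2 .$$
Note that $|e^{i\lambda\Psi}|\le1$.

*Localization.* Fix $\delta>0$ and $N\ge1$, and consider the types with $|\nabla_x(\xi\cdot v)(x,\omega)-\pi|\ge\delta$. Put $M(\omega)=1+\|v(\cdot,\omega)\|_{N+1}$. The imaginary part of $\nabla_z\Psi$ is $z-x$, and its real part has norm at least $\delta-C_1M(\omega)|z-x|$. Hence $|\nabla_z\Psi|\ge C_2/M(\omega)$ on $X$, with positive constants that do not depend on $\omega$.

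The operator $(i\lambda)^{-1}|\nabla_z\Psi|^{-2}\,\overline{\nabla_z\Psi}\cdot\nabla_z$ leaves $e^{i\lambda\Psi}$ unchanged. Integrating by parts with it $N$ times bounds the inner integral by
$$C_3\,\lambda^{-N}\,\|g(\omega\mid\cdot)\|_N\,M(\omega)^{N_1},$$
where $N_1$ depends only on $N$. By Assumption 6(b), the contribution of these types is negligible.

By Assumptions 4 and 6(a), for small $\delta$ these types make up all of $Y$ if $\mu\notin m(x,Y)$. If $\mu=m(x,\omega_0)$, they include the complement of any given neighborhood of $\omega_0$. Values of $z$ away from $x$ contribute an exponentially small amount.

This proves the first claim in (a). In the remaining cases, it allows us to multiply $a$ by a smooth cutoff that equals one near $(x,\omega_0)$ and has arbitrarily small support. In those cases $\nabla_z\Psi(x,\omega_0)=0$.

*An interior type that is not detected.* Here $\nabla_\omega\Psi\ne0$ on the support of $a$. Repeated integration by parts in $\omega$ completes the proof of (a).

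*An interior type that is detected.* Now $(x,\omega_0)$ is a critical point of $\Psi$. Its Hessian is a real symmetric matrix plus $i\operatorname{diag}(I_q,0)$. Let $(\alpha,\beta)\in\mathbb C^q\times\mathbb C^d$ be a null vector. Multiplying by its conjugate transpose and taking imaginary parts gives $\alpha=0$. The first $q$ rows and (A.3) then give $\beta=0$. So (A.4) applies, and (b) holds with $\kappa=(q+d)/2$.

*A corner that is detected.* Choose affine coordinates in which $\omega_0=0$ and $Y$ is locally $\mathbb R^d_+$. This multiplies $a$ by a constant Jacobian. No derivative $\partial_{\omega_l}\Psi$ vanishes on the support of $a$, and
$$\int_0^\infty a\,e^{i\lambda\Psi}d\omega_l=\frac i\lambda\left[\frac{a\,e^{i\lambda\Psi}}{\partial_{\omega_l}\Psi}\bigg|_{\omega_l=0}+\int_0^\infty\partial_{\omega_l}\Big(\frac a{\partial_{\omega_l}\Psi}\Big)e^{i\lambda\Psi}d\omega_l\right].$$
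Applying this identity repeatedly in each coordinate gives, for every $N>d$ and uniformly in $z$,
$$\int_{\mathbb R^d_+}a\,e^{i\lambda\Psi}d\omega=e^{i\lambda\Psi(z,0)}\sum_{k=d}^{N-1}\lambda^{-k}a_k(z)+O(\lambda^{-N}).$$
The $a_k$ are smooth and supported near $x$, and $a_d(z)=i^da(z,0)/\prod_l\partial_{\omega_l}\Psi(z,0)$. The function $\Psi(\cdot,0)$ is critical at $x$. Its Hessian is a real symmetric matrix plus $iI_q$, and so is nonsingular. Taking $N$ large and applying (A.4) to each term gives (b) with $\kappa=d+q/2$. ∎

**LEMMA 3:** *Let $S$ and $S'$, possibly equal, both lie in set (a) or both lie in set (b) of Theorem 1. There is a point $(y^\circ,\omega^\circ)\in X\times Y'$ such that, for every $\omega\in\operatorname{int}Y$:*

*(i) for every $x^\circ\in X$, there are pairs $(x,y)$ arbitrarily close to $(x^\circ,y^\circ)$ at which some $\xi$ detects both $(x,\omega)$ in $S$ and $(y,\omega^\circ)$ in $S'$;*

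*(ii) the set of $\xi$ that do so for some $(x,y)$ is open.*

*Proof.* Suppose that an $n\times e$ matrix with $n>e$ has all its $e\times e$ minors nonzero. Each row is then a combination of $e$ others, so the left null space lies in no coordinate hyperplane. A real vector space is not a finite union of proper subspaces. Hence the matrix has a left null vector with no zero coordinate.

*Set (a).* Row $j$ of $D_\omega v(x,\omega)$ depends on $x$ only through $x_j$. Take the $d\times d$ minor with rows $A$. At any given $x$, differentiate it once with respect to each of the $d$ attributes selected in Assumption 5. The result is the determinant of the selected gradients, which is nonzero. So no minor vanishes on an open set, and all minors are nonzero on a dense open set of menus. At each interior menu in that set, some $\xi$ detects $(x,\omega)$.

If $D_\omega v'=0$ at an interior point, let $(y^\circ,\omega^\circ)$ be that point. Every $\xi$ detects it.

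Otherwise, let $\omega^\circ$ be a corner of $Y'$ and let $y^\circ$ be any menu. By (A.3), each edge derivative of $\xi\cdot v'$ at $\omega^\circ$ has a nonzero gradient in $y$. Hence $\xi$ detects $(y,\omega^\circ)$ for a dense set of $y$.

*Set (b).* Here $n>d+d'$. Let $(y^\circ,\omega^\circ)$ be any interior point, and consider the matrix
$$[\,D_\omega v(x,\omega)\ \ \ D_\omega v'(y,\omega^\circ)\,].$$
Split the rows of a maximal minor into sets $A$ and $A'$ of sizes $d$ and $d'$. Differentiate the minor with respect to the selected coordinates of $x_j$ for $j\in A$, and of $y_j$ for $j\in A'$. Up to sign, the result is a block diagonal determinant, which is nonzero by Assumption 5. So all maximal minors are nonzero on a dense open set of $(x,y)$. A left null vector with no zero coordinate then gives (i).

For (ii), (A.3) makes $x\mapsto\xi^\top D_\omega v(x,\omega)$ a submersion. By the implicit function theorem, an interior zero of this map persists when $\xi$ changes slightly. The same holds in $S'$. Detection at a corner is an open condition on $\xi$ with $y$ fixed. ∎

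Now let $S$ and $S'$ lie in the same set of Theorem 1 and generate the same choice probabilities. Evaluate (A.2) at $t=\lambda\xi$ and integrate each menu against the weight that defines $T$. For all interior $x,y$ and all $\mu,\nu\in\mathbb R^q$, this gives
$$T(x,\mu)\,T'(y,\nu)=T'(x,\mu)\,T(y,\nu).\tag{A.5}$$

*Step 1: The two structures have the same marginal utilities.* Fix $\omega\in\operatorname{int}Y$ and take any $(x,y,\xi)$ such that $\xi$ detects $(x,\omega)$ in $S$ and $(y,\omega^\circ)$ in $S'$. Put $\mu=m(x,\omega)$ and $\nu=m'(y,\omega^\circ)$.

By Lemma 2(b), the left side of (A.5) is not negligible. Since $T(y,\nu)$ is bounded, $T'(x,\mu)$ is not negligible. Lemma 2(a) therefore yields $\omega'\in Y'$ such that
$$m'(x,\omega')=m(x,\omega),\qquad\text{and}\qquad \xi^\top D_\omega v'(x,\omega')=0\ \text{ if }\omega'\in\operatorname{int}Y'.\tag{A.6}$$

By Lemma 3(i), the pairs $(x,\omega)$ covered by this argument are dense in $X\times Y$. By Assumptions 4 and 6(a), the map $(x,\omega')\mapsto(x,m'(x,\omega'))$ is continuous, one-to-one and proper, so it is a homeomorphism onto a closed set. Thus $m(x,Y)\subset m'(x,Y')$ for every $x$. Exchanging the structures gives equality.

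It follows that
$$m'(x,\sigma(x,\omega))=m(x,\omega)\tag{A.7}$$
defines a continuous map $\sigma$, and that each $\sigma(x,\cdot)$ is a homeomorphism of $Y$ onto $Y'$. By invariance of domain, $d=d'$ and interior points correspond to interior points.

*Step 2: The matching of types does not depend on the menu.* Fix $(x,\omega)\in X\times Y$ and $k\le n$. Since $n>d$, there is a set $A\subset\{1,\dots,n\}$ of $d$ alternatives that excludes $k$. Keep the $d$ equations of (A.7) that Assumption 5 selects for $A$ in $S'$ at $(x,\sigma(x,\omega))$. Their Jacobian with respect to $\sigma$ is nonsingular, and they do not involve $x_k$.

Apply the implicit function theorem, using smooth extensions of the $v_j$ and $v_j'$ at boundary points. Since $\sigma$ is continuous, it coincides locally with the unique solution, which is smooth and free of $x_k$. This holds for every $k$, and $X$ is convex, so $\sigma=\sigma(\omega)$. By symmetry its inverse is smooth.

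Integrating (A.7) over each $X_j$ now gives
$$v'(x,\sigma(\omega))=v(x,\omega)+c(\omega)\tag{A.8}$$
for a smooth function $c:Y\to\mathbb R^n$.

*Step 3: The function $c$ is constant.* Fix $\omega\in\operatorname{int}Y$ and take $(x,y,\xi)$ as in Step 1. Then $\xi^\top D_\omega v(x,\omega)=0$. Since $\sigma(\omega)$ is interior, (A.6) also gives $\xi^\top D_\omega v'(x,\sigma(\omega))=0$. Differentiating (A.8) yields $\xi^\top Dc(\omega)=0$.

By Lemma 3, this holds for a nonempty open set of $\xi$. Hence $Dc=0$ on $\operatorname{int}Y$, and $c$ is constant.

*Step 4: The distributions agree.* Let $\tilde F$ be the distribution of $\eta'+c$, and put
$$\tilde g(\omega\mid x)=g'(\sigma(\omega)\mid x)\,|\det D\sigma(\omega)| .$$
The structure $\tilde S=(Y,v,\tilde F,\tilde g)$ is equivalent to $S'$. By a change of variables it satisfies the same assumptions, so (A.1) and (A.5) hold for $S$ and $\tilde S$.

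These two structures share $Y$ and $v$. They therefore have the same detected points and the same constants in Lemma 2(b). Apply Lemma 3 to them, with $\omega$ interior, and set $\mu=m(x,\omega)$ and $\nu=m(y,\omega^\circ)$. Lemma 2(b) now applies to all four factors in (A.5). Comparing leading terms gives
$$g(\omega\mid x)\,\tilde g(\omega^\circ\mid y)=\tilde g(\omega\mid x)\,g(\omega^\circ\mid y).$$

Letting $(x,y)\to(x^\circ,y^\circ)$, we obtain
$$\frac{\tilde g(\omega\mid x^\circ)}{g(\omega\mid x^\circ)}=\frac{\tilde g(\omega^\circ\mid y^\circ)}{g(\omega^\circ\mid y^\circ)}$$
for every $x^\circ\in X$ and every interior $\omega$. The right side is a constant. Both densities integrate to one, so $\tilde g=g$.

Finally, (A.1) shows that $F$ and $\tilde F$ have the same characteristic function wherever $\phi(x,\cdot)\ne0$. That set is dense, because $\phi(x,\cdot)$ is analytic and equals one at the origin. By continuity, $\tilde F=F$. Thus $\tilde S=S$, and $S'$ is equivalent to $S$. ∎

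### PROOF OF THEOREM 2:

All choice probabilities are determined almost everywhere by the distribution of $v(x,\omega)+\eta$ given $x$. It is enough to match that distribution.

*(a)* By compactness, $D=D_\omega v(x,\omega)$ has rank $n$ on $X\times U$ for some open ball $U$ around $\omega_0$ whose closure lies in $\operatorname{int}Y$. Let $\beta$ be smooth, compactly supported in $U$, and equal to one on a smaller open ball $U_0$. Let $b\not\equiv0$ be smooth and compactly supported in $U_0$. With $e_1$ the first unit vector of $\mathbb R^n$, define the vector field
$$Z_x(\omega)=\beta(\omega)\,D^\top(DD^\top)^{-1}e_1 .$$

Let $\psi_x(\omega)$ be the point reached by following $Z_x$ from $\omega$ for time $\tau b(\omega)$. This map is smooth in $(x,\omega)$ and is the identity outside $U_0$. For small $\tau>0$ it is $C^1$-close to the identity uniformly in $x$, and hence is a diffeomorphism of $Y$. For small $\tau$, the paths that start in the support of $b$ also stay in $U_0$, where $DZ_x=e_1$. Therefore
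$$v(x,\psi_x(\omega))=v(x,\omega)+\tau b(\omega)e_1 .$$

Let $v'$ be the right side, and put $g'(\omega\mid x)=g(\psi_x(\omega)\mid x)\,|\det D_\omega\psi_x(\omega)|$. Then $v'$ under $g'$ has the same distribution as $v$ under $g$ at every menu. Assumptions 3–6 are preserved, because $m'=m$ and nothing changes outside $U$.

An equivalence would satisfy $m(x,\sigma(\omega))=m(x,\omega)$, so $\sigma$ would be the identity and $b$ would be constant. This is a contradiction.

For an example, take $Y=[0,1]^d$, $g=1$, $K=d$ and $v_j=x_j\cdot\omega$, with $X_j$ a small closed ball around the $j$th unit vector.

*(b)* First let $n=2d$ and $K=1$. Choose a $d\times d$ matrix $Q$ with operator norm below one and all square minors nonzero, such as a small multiple of the Hilbert matrix. Put
$$L=\begin{pmatrix}I\\ Q\end{pmatrix},\qquad L'=\begin{pmatrix}Q^\top\\ I\end{pmatrix},\qquad E=\begin{pmatrix}I&0\\0&-I\end{pmatrix}.$$
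Any $d$ rows of $L$ are linearly independent, and so are any $d$ rows of $L'$. Define
$$B=\operatorname{diag}(x)L,\qquad B'=\operatorname{diag}(x)^{-1}L',\qquad v=B\omega,\qquad v'=B'\omega .$$
Then $B^\top EB'=L^\top EL'=0$.

At $x=(1,\dots,1)$, the matrix $B^\top EB=I-Q^\top Q$ is positive definite and $B'^\top EB'=QQ^\top-I$ is negative definite. Let $X$ be a small cube around that point on which both remain so, and put
$$\Sigma(x)=(B^\top EB)^{-1},\qquad \Sigma'(x)=-(B'^\top EB')^{-1}.$$
The square matrix $P=[B\ \ B']$ satisfies $P^\top EP=\operatorname{diag}(\Sigma^{-1},-\Sigma'^{-1})$. Inverting this identity and using $E^{-1}=E$ gives
$$B\Sigma B^\top-B'\Sigma'B'^\top=E .$$

In the first structure, let $\omega\mid x\sim N(0,\Sigma(x))$ and $\eta\sim N(0,2I)$. In the second, let $\omega\mid x\sim N(0,\Sigma'(x))$ and $\eta'\sim N(0,2I+E)$. Both give $v+\eta$ the distribution $N(0,B\Sigma B^\top+2I)$.

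The marginal utilities are $L\omega$ and $-\operatorname{diag}(x)^{-2}L'\omega$, so Assumptions 4, 5 and 6(a) hold. The other conditions hold because the covariance matrices are smooth and uniformly positive definite on $X$. The structures are not equivalent, since $\eta_1$ has variance 2 and $\eta_1'$ has variance 3.

For $d+1\le n<2d$, fix $x_j=1$ for $j>n$ and keep only the first $n$ coordinates of $v$, $v'$, $\eta$ and $\eta'$. All the required properties persist. ∎

### PROOF OF THEOREM 3:

By (1), with $dG(\omega\mid x)$ in place of $g\,d\omega$, the distribution of $v(x,\omega)+\eta$ is known for almost every $x$. It is weakly continuous in $x$, so it is known for every $x$. At $\bar x$ it equals $F$.

By (iii), division of characteristic functions then gives the distribution function $H_j(\cdot\mid x)$ of $v_j(x_j,\omega)$ given $x$. For $x_j\ne\bar x_j$,
$$H_j(v_j(x_j,\omega)\mid x)=G(\omega\mid x)\quad\text{or}\quad 1-G(\omega\mid x),$$
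according to the direction given in (ii). By continuity and strict monotonicity, this relation determines either of $v_j(x_j,\cdot)$ and $G(\cdot\mid x)$ from the other.

Taking $j=1$ gives $G(\cdot\mid x)$ at all menus with $x_1=\hat x_1$. At those menus, taking $j\ge2$ gives $v_2,\dots,v_n$. Taking $j=2$ then gives $G(\cdot\mid x)$ whenever $x_2\ne\bar x_2$, and hence everywhere by continuity. Taking $j=1$ once more gives $v_1$. ∎
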